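# Limits on Learning Monomials with Polynomially Small Error Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the rate of malicious error that an efficient algorithm can tolerate when it learns monomials over $n$ variables to accuracy $\epsilon$. Kearns and Li showed that unlimited computation tolerates a rate of order $\epsilon$, and that polynomial time suffices for a rate of about $\epsilon/n$. Assuming the randomized exponential time hypothesis, we prove that a polynomial loss is unavoidable even for very rich hypotheses. There is an absolute constant $\gamma>0$ such that no polynomial-time algorithm tolerates the rate $\epsilon/n^{\gamma}$, even if its hypothesis may be an arbitrary function of $n^{\gamma}$ halfspaces, and even if $\epsilon=1/2-n^{-\gamma}$.

Errors this rare can be absorbed by a constant number of extra terms, so we also obtain limits on error-free learning. For every sufficiently large constant $k$, the $k$-term DNF formulae cannot be learned efficiently by functions of $n^{\gamma}$ halfspaces, or by DNF formulae with $n^{\gamma k}$ terms. The last bound is optimal up to the value of $\gamma$.

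## 1 Introduction

In the malicious error model, an adversary replaces each example given to a learning algorithm with probability $\beta$. Kearns and Li [19] proved that the largest tolerable rate is $\Theta(\epsilon)$ for the usual Boolean classes when computation is free. They then asked when a polynomial time bound forces this rate to fall with the number of variables. Their test case was the class of monomials. They tolerated the rate $\Omega((\epsilon/n)\ln(n/\epsilon))$, and they showed that coming close to $\epsilon$ with a monomial hypothesis is as hard as approximating set cover. Set cover accounts for only a logarithmic loss.

Two questions remain. Is the true loss polynomial? If so, can a learner escape it by using a more expressive hypothesis?

We show that the loss is polynomial, and that it persists when the hypothesis is any function of $n^\gamma$ halfspaces (Theorem 10). Such hypotheses include decision lists over literals, DNF and CNF formulae with $n^\gamma$ terms or clauses, and threshold networks of any depth with $n^\gamma$ units in the first layer. For every hypothesis class between the monomials and these networks, the best rate achievable in polynomial time is therefore $\epsilon/n^{\Theta(1)}$.

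Three ideas run through the paper. The first concerns proof verification. We need a verifier that reads a constant number of cells and errs with probability polynomially small in its own size. Its core task is to evaluate many small polynomials at once. There are far fewer possible polynomials than positions, so the sorted list of polynomials has a short description. The verifier can sort the evaluation points, evaluate, and undo the sort. It checks the sorting permutation by testing that it preserves sums and products.

The second idea is to produce examples in pairs, one positive and one negative, that differ in few coordinates. In the hard instances every halfspace takes the same value on both members of almost every pair. This property passes to arbitrary functions of many halfspaces.

The third idea is that polynomially rare errors can be removed. If each of $k$ independent monomials errs with probability $n^{-\gamma}$, their disjunction errs with probability $n^{-\gamma k}$, and a large sample contains no error at all. This gives polynomial limits on learning $k$-term DNF for constant $k$ (Theorem 11).

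The results have limitations. They assume the exponential time hypothesis rather than $NP\neq RP$. The constant $\gamma$ is small and we do not compute it. We prove nothing about completely unrestricted hypotheses.

We close this section with earlier work. For monomial hypotheses, Feldman et al. [13] proved a loss of $2^{\log^{1-\nu}n}$ for every $\nu>0$; see also Dinur and Safra [12]. Chlamtáč, Makarychev and Vakilian [8] proved polynomial hardness for the related red-blue set cover problem under an average-case conjecture. Awasthi, Blum and Sheffet [2] achieved a loss of $n^{1/3+o(1)}$ in the agnostic model, using general hypotheses.

For richer hypotheses, Feldman et al. [14] ruled out constant error rates with one halfspace, and Ghoshal and Saket [15] did so with constantly many. Theirs is the closest result to ours. In the error-free model, the work of Pitt and Valiant [24] and Blum and Rivest [6] led to hardness of learning 2-term DNF by constantly many terms or halfspaces [1, 15, 20]. Blum and Singh [7] showed that $n^{O(k)}$ terms suffice for learning $k$-term DNF.

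Our verifier is an adaptive, subexponential-time version of the one conjectured by Bellare et al. [3]. Dinur, Harsha and Kindler [11] reach polynomially small error with a slowly growing number of reads. Dinur [10] reaches it with two reads under a stronger hypothesis, but her exponent tends to zero as the running time to be excluded grows.

## 2 Definitions and background

### 2.1 Learning with errors

**Malicious oracles.** We use the model of [19]. A target $f$ comes with arbitrary distributions $D^+$ and $D^-$ on its positive and negative examples, and there is one oracle for each. With probability $\beta$, a call returns a point chosen by an adversary. A hypothesis is *$\epsilon$-good* if its error is below $\epsilon$ under both $D^+$ and $D^-$. An algorithm *tolerates* $\beta$ if it finds an $\epsilon$-good hypothesis with probability at least $3/4$, for all targets, distributions and adversaries. Polynomial time means polynomial in $n$ and $1/\epsilon$.

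**Representation classes.** $M_n$ is the class of conjunctions of literals over $n$ variables. A *$k$-term DNF* is a disjunction of $k$ monomials. A *halfspace* tests an inequality $\sum_i w_ix_i\ge w_0$, with no bound on the weights. $\mathrm{NET}^t_n$ consists of the functions $g(h_1,\dots,h_r)$ with $r\le t$, where the $h_i$ are halfspaces and $g$ is any Boolean circuit.

**The assumption.** The randomized exponential time hypothesis (rETH) implies that no randomized algorithm decides satisfiability of 3CNF formulae with $N$ clauses in time $2^{o(N)}$ [18]. Throughout, $N$ is sufficiently large.

### 2.2 Verifiers

**Proofs and reads.** A *verifier* has a set $\Omega$ of coin sequences and a collection of disjoint *tables* of cells. A *proof* gives each cell a value from a set $\Sigma$. The verifier draws $\omega\in\Omega$ uniformly, reads $q$ cells in turn, and then accepts or rejects. The $i$th cell lies in a prescribed table $T_i$, and it may depend on $\omega$ and on the values already read. Every table is one of $T_1,\dots,T_q$.

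**Smoothness.** The verifier is *smooth* if, for each fixed proof and each $i$, the $i$th cell read is uniformly distributed in $T_i$.

**Traces.** A *trace* is a coin sequence together with the $q$ values read in an accepting run on some proof. It *uses* the corresponding pairs (cell, value).

### 2.3 Known results

Let $\mathrm{En}(A,A')$ count the solutions of $a_1+a_1'=a_2+a_2'$ with $a_i\in A$ and $a_i'\in A'$. The first fact combines the Balog–Szemerédi–Gowers theorem (see [28]) with the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [16].

**Fact PFR.** Let $A\subseteq\mathbb F_2^r$ and $K\ge2$, and suppose $\mathrm{En}(A,A)\ge|A|^3/K$. Then some coset of a subspace $W$ with $|W|\le|A|$ contains at least $|A|/K^{O(1)}$ points of $A$.

The next fact bounds slice rank by analytic rank. Such bounds are due to Adiprasito, Kazhdan and Ziegler and to Cohen and Moshkovitz. We use Lampert's version [21, Theorem 1.2].

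**Fact SR.** Let $T$ be a trilinear form over $\mathbb F_2$ with $\mathbf E[(-1)^T]\ge2^{-r}$. Then $T$ vanishes on a product of three subspaces, each of codimension $O(r+1)$.

A multiset of nonzero vectors is *connected* if it cannot be divided into two nonempty parts whose spans meet only in $0$. The next fact is due to Lovitz and Petrov [23, Theorem 4].

**Fact LP.** Over any field, let $\{a_i\otimes b_i\otimes c_i\}$ be a connected multiset of nonzero tensors. If the $a_i$, the $b_i$ and the $c_i$ span spaces of dimensions $d_1,d_2,d_3$, then the tensors span a space of dimension at least $d_1+d_2+d_3-2$.

**Fact LO** (Littlewood, Offord and Erdős; see [28]). Suppose $r$ real numbers each have absolute value at least $\theta>0$. The sum of a uniformly random subset of them lies in a given half-open interval of length $\theta$ with probability at most $1/\sqrt r$.

A *constraint graph* $G$ is a multigraph in which each edge constrains the labels of its two ends. We write $\mathrm{unsat}(G)$ for the least fraction of edges violated by a labeling. The last two facts are due to Dinur [9]; the first builds on [5].

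**Fact D1.** A 3CNF formula with $N$ clauses can be mapped in polynomial time to a constraint graph with $N\log^{O(1)}N$ edges and a constant-size alphabet. The graph has $\mathrm{unsat}=0$ if the formula is satisfiable, and $\mathrm{unsat}=\Omega(1)$ otherwise.

**Fact D2.** There are constants $d$ and $\lambda<1$ such that any constraint graph can be converted in polynomial time to a $d$-regular one whose nontrivial normalized eigenvalues have absolute value at most $\lambda$. Only equality constraints and trivial constraints are added. The number of edges and $\mathrm{unsat}$ change by constant factors that do not depend on the alphabet.

## 3 Evaluating many polynomials with few reads

Our parameters depend on $N$. Let $s=\lceil(\log N)^{1/10}\rceil$, let $D=O(s)$ be a positive integer, and let $L\ge\sqrt N$. Let $\mathbb F$ be the field of order $2^s$, and let $V=\mathbb F^L$ with coordinatewise sum and product. We call the coordinates *columns*. Put $\ell=sL$, so that $|V|=2^\ell$. Linear maps and subspaces of $V$ are over $\mathbb F_2$.

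A probability is *noticeable* if it is $2^{-o(\ell)}$. We write $y\approx y'$ if $y$ and $y'$ differ in $o(L)$ columns.

**Fact SZ.** Take $r$ nonzero polynomials of degree $O(s)$ in disjoint sets of variables. Substitute independent uniform elements of $\mathbb F$ for some or all of the variables. Then at least half of the polynomials become zero with probability at most $2^{-sr/8}$.

Indeed, by the Schwartz–Zippel lemma each becomes zero with probability at most $2^{-s/2}$, independently, and $2^r2^{-sr/4}\le2^{-sr/8}$.

An *$m$-message* $P$ is a list of $L$ polynomials over $\mathbb F$ in $m$ variables, each of degree at most $D$ in every variable. For $x\in V^m$, evaluating column by column gives $P(x)\in V$.

An *$m$-reader* is a verifier that receives an input $x\in V^m$ and, if it accepts, outputs some $y\in V$. It runs in time $2^{O(\ell)}$, uses $O(\ell)$ coins, and makes $O(1)$ reads. Its tables and value set have size $2^{O(\ell)}$, and it is smooth when $x$ is uniform. It must also meet two conditions.

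**Completeness.** For every $m$-message $P$ there is a proof on which the reader always outputs $P(x)$.

**Soundness.** Fix any proof and let $x$ be uniform. Let $\mathcal E$ be a noticeable event on which the reader accepts; it may involve additional randomness. Then there are an $m$-message $P$ and a noticeable subevent of $\mathcal E$ on which $y\approx P(x)$.

Soundness is required for every sequence of proofs and events with $N\to\infty$. It therefore holds uniformly: for each $\eta>0$ there is $\eta'>0$ such that, for large $N$, every such event of probability at least $2^{-\eta'\ell}$ yields a subevent of probability at least $2^{-\eta\ell}$ with at most $\eta L$ wrong columns.

We begin with two lemmas. The use of Fact PFR to analyze an additivity test follows Samorodnitsky [27].

**Lemma 1** *Let $F:V\to V$ be any function. Let $(z_j,z_j')$ be constantly many random pairs in $V^2$, with any joint distribution. Let $u,v\in V$ be uniform and independent of each other and of the pairs. Suppose that on a noticeable event $\mathcal E$,*
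$$F(u+v)=F(u)+F(v)\quad\text{and}\quad F(u+z_j)=F(u)+z_j'\ \text{ for all }j.\tag{1}$$
*Then there are a linear map $\Theta$, constants $e_j\in V$, and a noticeable subevent on which $z_j'=\Theta z_j+e_j$ for all $j$.*

**Proof:** Put $Q=2^\ell$ and $p=\Pr[\mathcal E]/2$. Let $A_0$ be the set of values of $u$ with $\Pr[\mathcal E\mid u]\ge p$. Then $\Pr[\mathcal E\text{ and }u\in A_0]\ge p$.

Let $\Gamma$ be the graph of $F$, and let $A$ be its part above $A_0$. At least $pQ^2$ pairs in $A\times\Gamma$ have their sum in $\Gamma$. Two applications of the Cauchy–Schwarz inequality give
$$\mathrm{En}(A,\Gamma)\ge p^2Q^3,\qquad \mathrm{En}(A,A)\ge\frac{\mathrm{En}(A,\Gamma)^2}{\mathrm{En}(\Gamma,\Gamma)}\ge p^4Q^3.$$

By Fact PFR, a coset of a subspace $W$ with $|W|\le Q$ contains $Q^{1-o(1)}$ points of $A$. These points have distinct first coordinates. Hence the projection of $W$ to the first coordinate has a kernel of size $Q^{o(1)}$. A complement of this kernel in $W$ lies in the graph of a linear map $\Theta$, and $Q^{o(1)}$ translates of it cover the coset. So there is a constant $e$ with $F(u)=\Theta u+e$ for $Q^{1-o(1)}$ values $u\in A_0$. Restrict $\mathcal E$ to these values. Its probability $p'$ is still noticeable.

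Now fix $j$ and let $\Delta=z_j'-\Theta z_j$. On the restricted event,
$$F(u+z_j)-\Theta(u+z_j)=e+\Delta.$$
Let $\pi(b)$ be the fraction of $w\in V$ with $F(w)-\Theta w=e+b$. Given the pairs, $u+z_j$ is uniform, so the event has conditional probability at most $\pi(\Delta)$. Outcomes with $\pi(\Delta)<p'/2$ thus contribute at most $p'/2$. At most $2/p'$ other values of $\Delta$ exist, so one of them, $e_j$, occurs on a noticeable subevent. Repeat this for each $j$. □

**Lemma 2** *Let $\Theta:V\to V$ be linear of rank $\ell-o(\ell)$, and let $e_1,e_2,e_3\in V$. Suppose that*
$$(\Theta p+e_1)(\Theta p'+e_2)=\Theta(pp')+e_3\tag{2}$$
*for a noticeable fraction of $(p,p')\in V^2$. Then there is a subspace $U$ of codimension $o(\ell)$ with the following property. For all but $o(L)$ columns $c$, there are a column $w$, a nonzero $\alpha\in\mathbb F$ and an automorphism $\sigma$ of $\mathbb F$ such that*
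$$(\Theta z)_c=\alpha\,\sigma(z_w)\quad\text{for all }z\in U.$$

**Proof:** Let $\langle r,z\rangle=\sum_c\mathrm{Tr}(r_cz_c)$, where $\mathrm{Tr}(a)=\sum_{j<s}a^{2^j}$. Let $\Theta^*$ be the adjoint of $\Theta$ for this nondegenerate form. Define
$$T(p,p',r)=\langle r,\ \Theta p\cdot\Theta p'-\Theta(pp')\rangle.$$

The probability of (2) equals $\mathbf E[(-1)^{T+S}]$, where for fixed $r$ the function $S$ is affine in $(p,p')$. For fixed $r$, the average over $p'$ vanishes unless $T(p,\cdot,r)$ equals one particular linear form. The average over $(p,p')$ is therefore at most $\Pr_p[T(p,\cdot,r)=0]$. Averaging this bound over $r$ gives $\mathbf E[(-1)^T]$, which is thus noticeable. By Fact SR, $T$ vanishes on a product $U\times U'\times U''$ of subspaces of codimension $o(\ell)$.

Expanding the traces, we have on this product
$$\sum_{c,\,j<s}(\Theta p)_c^{2^j}(\Theta p')_c^{2^j}r_c^{2^j}\;+\;\sum_{w,\,j<s}p_w^{2^j}(p'_w)^{2^j}(\Theta^*r)_w^{2^j}=0.\tag{3}$$
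Each factor is an additive map into $\mathbb F$. We view the $2\ell$ terms as product tensors over $\mathbb F$ in
$$\mathrm{Hom}(U,\mathbb F)\otimes\mathrm{Hom}(U',\mathbb F)\otimes\mathrm{Hom}(U'',\mathbb F).$$
The $\ell$ maps $z\mapsto z_c^{2^j}$ form an $\mathbb F$-basis of $\mathrm{Hom}(V,\mathbb F)$. So in the first sum, each of the three families of factors spans dimension $\ell-o(\ell)$. In particular only $o(\ell)$ of its terms are zero. Delete all zero terms from (3); the three dimensions remain $\ell-o(\ell)$.

Split the remaining terms into connected parts whose spans form a direct sum, and let $g$ be the number of parts. Each part sums to zero. A part of size $h$ therefore has $h\ge2$ and spans dimension at most $h-1$. Fact LP gives $h\ge d_1+d_2+d_3-1$ for that part. Summing over the parts,
$$2\ell\ge3\ell-o(\ell)-g.$$
So $g\ge\ell-o(\ell)$, and all but $o(\ell)$ terms lie in parts of size two.

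The two terms of such a part have proportional first factors. The first factors of the first sum span dimension $\ell-o(\ell)$, so only $o(\ell)$ of these parts lie wholly in the first sum. Hence, for all but $o(L)$ columns $c$, some term with index $c$ is paired with a term of the second sum. This says that $(\Theta z)_c^{2^j}=\alpha' z_w^{2^{j'}}$ on $U$, for some $j,j',w$ and $\alpha'\ne0$. Taking $2^j$th roots proves the lemma. □

**Theorem 3** *There is a $3$-reader.*

**Proof:** Only $2^{s(D+1)^3}=N^{o(1)}$ polynomials can occur in a $3$-message. Fix an order on them. A sorted message is determined by its multiplicities, so it can be written in $O(\ell)$ bits.

A proof has three tables. The first is a single cell describing a sorted message $P^*$; an invalid description stands for the zero message. The second holds, for each $x\in V^3$, a pair $(x',y)\in V^3\times V$. The third holds a function $F:V\to V$. On input $x=(x_1,x_2,x_3)$ the reader acts as follows.

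**Step 1.** Read $P^*$ and the pair $(x',y)$ for $x$. Compute $y'=P^*(x')$.

**Step 2.** Choose $p,p'\in V$ uniformly and read $F(p)$ and $F(p')$.

**Step 3.** Choose $u,v\in V$ uniformly and test (1) for the seven pairs
$$(x_i',x_i)\ \ (i=1,2,3),\quad (y',y),\quad (p,F(p)),\quad (p',F(p')),\quad (pp',F(p)F(p')).$$
If all tests pass, output $y$.

Every address is uniform in its table, so the reader is smooth.

For completeness, sort $P$ to obtain $P^*$, and let $w$ be a permutation with $P_c=P^*_{w(c)}$. Put $F(z)_c=z_{w(c)}$, $x_i'=F^{-1}(x_i)$ and $y=P(x)$. Then $F$ preserves sums and products, and $F(y')=y$. All tests pass.

For soundness, apply Lemma 1. On a noticeable event, the second member of each pair is $\Theta$ of the first, plus a constant. Since $x_1$ is uniform and lies in a fixed coset of the image of $\Theta$ on this event, $\Theta$ has rank $\ell-o(\ell)$. The last three pairs give (2), so Lemma 2 applies.

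Fix the cosets of $x_1',x_2',x_3',y'$ modulo $U$. There are $2^{o(\ell)}$ choices, so some choice leaves a noticeable event. On it, for all but $o(L)$ columns $c$, there are constants $\kappa_0,\dots,\kappa_3$ with
$$x_{i,c}=\alpha\,\sigma(x'_{i,w})+\kappa_i,\qquad y_c=\alpha\,\sigma\big(P^*_w(x'_{1,w},x'_{2,w},x'_{3,w})\big)+\kappa_0.$$
Let $\tilde P$ be $P^*_w$ with $\sigma$ applied to its coefficients. Then
$$y_c=\alpha\,\tilde P\Big(\frac{x_{1,c}-\kappa_1}{\alpha},\frac{x_{2,c}-\kappa_2}{\alpha},\frac{x_{3,c}-\kappa_3}{\alpha}\Big)+\kappa_0.$$
This is a fixed polynomial of degree at most $D$ in each variable. These polynomials, with zero in the remaining columns, form the required message. □

Sorting fails when there are more polynomials than columns. We reach any constant number of variables by comparing hyperplanes. Conditioning on one hyperplane is an idea of Raz and Safra [26], and comparing three others comes from the testing of product codes [4, 29].

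**Theorem 4** *For every constant $m\ge3$ there is an $m$-reader.*

**Proof:** Given an $m$-reader, we build one for inputs $x=(x_0,\dots,x_m)$. For each $i\in\{0,1,2,3\}$ and $t\in V$, the proof contains a proof $\Pi^{i,t}$ for the $m$-reader. For each $i$, run that reader on $\Pi^{i,x_i}$ with the other $m$ components of $x$ as input. Output $y$ if all four runs output $y$.

For fixed $i$, we merge corresponding tables of the $\Pi^{i,t}$ over all $t$. Smoothness is then inherited. Completeness follows by restricting the message to each hyperplane $x_i=t$.

Let $\mathcal E$ be a noticeable accepting event. For $i=0$, apply soundness to each $t$ with $\Pr[\mathcal E\mid x_i=t]\ge\Pr[\mathcal E]/2$, and replace $\mathcal E$ by the union of the resulting subevents. By uniformity, $\mathcal E$ stays noticeable. Do the same for $i=1,2,3$. We obtain messages $P^{i,t}$, arbitrary for the unused $t$, with $y\approx P^{i,x_i}(x)$ on $\mathcal E$ for all four $i$.

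Finally discard the values of $x_1$ with $\Pr[\mathcal E\mid x_1]<\Pr[\mathcal E]/2$. Let $X$ be the set of inputs that still occur in $\mathcal E$. Its density $\mu$ is noticeable.

*Finding compatible hyperplanes.* For $i\ne j$, say that $(i,t)$ and $(j,t')$ *clash in column $c$* if $P^{i,t}_c$ and $P^{j,t'}_c$ restrict to different polynomials on $\{x_i=t_c,\ x_j=t'_c\}$. Let $\theta\to0$ so slowly that two conditions hold. First, on $X$ any two of the four values $P^{i,x_i}(x)$ differ in at most $\theta L/2$ columns. Second, $\zeta=2^{-\theta\ell/8}$ is $o(\mu^3)$.

Remove from $X$ each input for which $(0,x_0)$ clashes with some $(i,x_i)$ in more than $\theta L$ columns. By Fact SZ, this removes density at most $3\zeta$. For $t_0\in V$ and $i=1,2,3$, let $S_i(t_0)$ be the set of values of $x_i$ among the remaining inputs with $x_0=t_0$. For at least a $\mu/4$ fraction of $t_0$, all three sets have density at least $\mu/4$.

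Let $1\le i<j\le3$, and call $(t,t')$ *bad* if $(i,t)$ and $(j,t')$ clash in more than $4\theta L$ columns. If $t\in S_i(t_0)$ and $t'\in S_j(t_0)$, at most $2\theta L$ of these clashes survive the substitution $x_0=t_0$. By Fact SZ, a given bad pair lies in $S_i(t_0)\times S_j(t_0)$ for at most a $\zeta$ fraction of $t_0$.

We can therefore fix $t_0$ so that each $S_i=S_i(t_0)$ has density at least $\mu/4$, while the bad pairs in $S_i\times S_j$ have density $O(\zeta/\mu)=o(\mu^2)$ in $V^2$. Draw $t_1,t_2,t_3$ independently and uniformly from $S_1,S_2,S_3$. The expected number of columns with a clash among them is $o(L)$.

*Interpolating.* All but $o(L)$ columns $c$ have two properties:

(a) A clash in column $c$ has probability $o(1)$.

(b) For each $i$, the element $t_{i,c}$ lies in any given set of size $D$ with probability at most $1/10$.

Property (a) follows from Markov's inequality. For (b), the entropies of the $L$ elements $t_{i,c}$ sum to at least $\ell-o(\ell)$, whereas a column violating (b) has entropy at most $1+0.1\log_2D+0.9s$.

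Fix such a column. Call a value of $t_1$ or $t_2$ *good* if it clashes there with $t_3$ with probability at most $1/3$. By (a), all but an $o(1)$ fraction of the values are good.

No good $t_1$ clashes there with a good $t_2$. Otherwise their difference would remain nonzero after substituting any but $D$ values for $x_3$. By (b), one of the two would then clash with $t_3$ with probability at least $9/20$, which exceeds $1/3$.

By (b), there are $D+1$ good values of $t_2$ with distinct entries in column $c$. Interpolate their polynomials in $x_2$ to obtain $P_c$. For good $t_1$, the restriction of $P_c$ to $x_1=t_{1,c}$ agrees with $P_c^{1,t_1}$ at $D+1$ values of $x_2$, so the two are equal.

Set $P_c=0$ in the other columns. For at least half of the $t\in S_1$, the restriction of $P$ to $x_1=t$ differs from $P^{1,t}$ in $o(L)$ columns. These $t$ have noticeable density, and $\mathcal E$ has noticeable conditional probability given each of them. On the resulting subevent, $y\approx P(x)$. □

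## 4 A verifier with polynomially small error

We first reduce satisfiability to a constraint graph with few edges and long labels. Long labels with constraints checked in parallel play a similar role in [17]. The *width* of a constraint graph is a bound on both the length of its labels and the size of the circuits that compute its constraints.

**Lemma 5** *A 3CNF formula with $N$ clauses can be mapped in polynomial time to a constraint graph of constant degree and width $\log^{O(1)}N$, with between $\sqrt N$ and $N/\log^2N$ edges. The graph has $\mathrm{unsat}=0$ if the formula is satisfiable, and $\mathrm{unsat}=\Omega(1)$ otherwise.*

**Proof:** Facts D1 and D2 give a graph of constant degree and constant alphabet with $M=N\log^{O(1)}N$ edges. We may assume $M\ge N$. Let $K=\Theta(N/\log^AN)$ be a power of two, where the constant $A$ is chosen below. Divide the vertices evenly into $K$ groups and orient the edges. By König's edge coloring theorem, the edges fall into $O(M/K)$ classes, each a partial permutation of the groups.

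The Beneš network on $K$ inputs has $O(K\log K)$ edges and routes any permutation along disjoint paths [22]. Route every class, and identify each output with the corresponding input. The label of an input contains the labels of its group. Every node also holds one copied label for each path through it.

The constraints require the first copy on a path to equal the label of its tail, consecutive copies to agree, and the last copy to satisfy the original constraint with the head. Each network edge serves $O(M/K)$ paths, so the width is $O(M/K)$. Violating an $\eta$ fraction of the network edges spoils $O(\eta M\log K)$ paths. An unsatisfiable formula therefore gives $\mathrm{unsat}=\Omega(1/\log N)$.

We now apply Dinur's powering operation, in a form close to that of [25], and check that its gain does not depend on the alphabet. Apply Fact D2 and fix a large constant $t$. The new label of a vertex gives an opinion about every vertex within distance $2t$. A new edge is a random walk whose length is uniform in $\{1,\dots,2t\}$. Its two ends must agree about every vertex of the walk and satisfy every edge of the walk.

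Given a new labeling, sample an opinion about $u$ by walking from $u$ for a uniform number of steps in $\{0,\dots,t-1\}$. Label $u$ with the most likely opinion. Let $\phi$ be the probability that a random step crosses an edge violated by this labeling. Let $Z$ count such steps on a random new edge.

Take a violated edge $(u,v)$ and sample opinions independently from its two ends. The combined walk fails its constraint with probability at least $1/4$. To see this, suppose first that the most likely opinions at both ends have probability above $1/2$. Then both are drawn with probability at least $1/4$. If instead no opinion about $u$, say, has probability above $1/2$, the two ends of the walk disagree about $u$ with probability at least $1/2$. Summing over the $t^2$ pairs of lengths gives
$$\mathbf E[Z\cdot\mathbf 1_{\text{fail}}]\ge\frac{t^2}{2t}\cdot\frac\phi4=\frac{t\phi}8.$$

Given a violated step, the eigenvalue bound shows that the step $i$ places later is violated with probability at most $\phi+\lambda^{i-1}$. Hence $\mathbf E[Z^2]=O(t\phi(1+t\phi))$. By the Cauchy–Schwarz inequality, a new edge fails with probability $\Omega(\min(t\phi,1))$.

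For large $t$, each such round at least doubles $\mathrm{unsat}$ until it reaches a constant. A round preserves satisfiability and multiplies the size and width by constants. Perform $O(\log\log N)$ rounds and apply Fact D2 once more. The width is $\log^{O(1)}N$, and there are at most $K\log^{A_0}N$ edges, where $A_0$ does not depend on $A$. Take $A=A_0+3$. □

**Theorem 6** *There are constants $q$ and $0<a\le1$ with the following property. From a 3CNF formula $\varphi$ with $N$ clauses one can construct, in time $2^{O(N/\log N)}$, a smooth verifier with $q$ reads and an integer $B$ with $N\le B\le2^{O(N/\log N)}$. The sets $\Omega$ and $\Sigma$ and all tables have size at most $B$. If $\varphi$ is satisfiable, some proof is always accepted. Otherwise no proof is accepted with probability above $B^{-a}$.*

**Proof:** We express the graph of Lemma 5 by polynomial identities, using the standard method of quotient certificates (see [5]). Let $H\subseteq\mathbb F$ have $s$ elements, including $0$ and $1$. For a large enough constant $r$, the bits of a label can be indexed by $H^r$.

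For each edge $e=(u,v)$, write its circuit as a 3CNF formula $\psi_e$ with variables indexed by $H^{r+1}$. Bit $z$ of the label of $u$ has index $(0,z)$, and bit $z$ of the label of $v$ has index $(1,z)$. Let $\chi_e$ be the polynomial of degree below $s$ in each variable whose values on $H^{3r+6}$ indicate the clauses of $\psi_e$. That is, $\chi_e(z_1,z_2,z_3,b_1,b_2,b_3)=1$ exactly when a clause says that variable $z_i$ equals $b_i$ for some $i$.

Introduce an unknown polynomial $P_v(\xi_v)$ in $r$ variables for each vertex. For each edge introduce unknowns $A_1(\xi_1),A_2(\xi_2),A_3(\xi_3)$ in $r+1$ variables, and three further variables $b_1,b_2,b_3$. All these sets of variables are disjoint. The edge imposes five conditions:

- For $i=2,3$, the difference $A_1(\xi_1)-A_i(\xi_i)$ vanishes when $\xi_1=\xi_i$.
- $A_1(\xi_1)-P_u(\xi_u)$ vanishes when $\xi_1=(0,\xi_u)$, and $A_1(\xi_1)-P_v(\xi_v)$ vanishes when $\xi_1=(1,\xi_v)$.
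- $\chi_e(\xi_1,\xi_2,\xi_3,b_1,b_2,b_3)\prod_i(A_i(\xi_i)-b_i)$ vanishes on $H^{3r+6}$.

By repeated division, each expression vanishes as required if and only if it equals $\sum_jg_jW_j$ for some polynomials $W_j$. Here the $O(1)$ polynomials $g_j$ are the defining linear forms, or $\prod_{h\in H}(\xi-h)$ for each variable $\xi$. The $W_j$ need no larger degree than the expression. We add them as unknowns.

A satisfying labeling gives, by interpolation, a solution of all the identities with degree $O(s)$. Let $D$ be this bound. Pad each unknown with fresh variables so that it has exactly $m=3r+6$.

Conversely, take any choice of the unknowns and set the padding variables to zero. Let bit $z$ of the label of $v$ be $1$ exactly when $P_v(z)=1$. If all five identities of $e$ hold, the same rule applied to $A_1$ satisfies $\psi_e$, so $e$ is satisfied. Thus a constant fraction of the identities are false when $\varphi$ is unsatisfiable.

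Let $L$ be the number of unknowns. It is proportional to the number of edges, so $\ell=O(N/\log N)$. Each variable occurs in $O(1)$ unknowns and identities. We can therefore color the unknowns with $O(1)$ colors so that those of one color share no variable. Pad each color class to $L$ members with dummy unknowns in fresh variables, and regard it as an $m$-message.

The verifier gives every variable a uniform value in $\mathbb F$. For each color it runs an $m$-reader, on a separate proof, to obtain the values of the unknowns. It accepts if all readers accept and all identities hold for these values. Each reader has a uniform input, so the verifier is smooth. Completeness is immediate, and we may take $B=2^{\Theta(\ell)}$.

Suppose no constant $a$ works. Then acceptance is noticeable along some sequence of unsatisfiable formulae and proofs. Apply soundness to each color in turn. We obtain fixed polynomials, and a noticeable accepting event on which all but $o(L)$ of the reported values are correct.

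These polynomials falsify $\Omega(L)$ identities, and we can select $\Omega(L)$ false identities with pairwise disjoint variables. On our event, all but $o(L)$ of them hold at the random point. By Fact SZ this has probability $2^{-\Omega(\ell)}$, a contradiction. □

The next lemma replaces proofs by lists of values, as in [12]. The growing thresholds in its proof deal with adaptive reads.

**Lemma 7** *Consider a smooth verifier with $q$ reads. Let $\mathcal H$ be a set of traces whose coin sequences make up at least a $\delta$ fraction of $\Omega$. Let $\Lambda(v)$ be the set of values that these traces use at cell $v$. If $|\Lambda(v)|$ has average at most $C\ge1$ in every table, then some proof is accepted with probability at least $(\delta/2qC)^{2^q}$.*

**Proof:** Choose the value of each cell $v$ independently and uniformly from $\Lambda(v)$, or arbitrarily if $\Lambda(v)$ is empty. Put $b=2qC/\delta$ and $r_i=b^{2^{i-1}}$, so that $r_1\cdots r_{i-1}=r_i/b$.

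Fix one trace for each coin sequence represented in $\mathcal H$. Say that it *stalls at $i$* if $i$ is the first index at which its cell has a list longer than $r_i$. With probability at least $b/r_i$, the random proof leads the verifier along such a trace to that cell. By smoothness and Markov's inequality, the $i$th cell read has so long a list with probability at most $C/r_i$. Hence at most a $C/b=\delta/2q$ fraction of $\Omega$ stalls at $i$.

At least a $\delta/2$ fraction of $\Omega$ thus has a trace that never stalls. The verifier follows each such trace to acceptance with probability at least $1/(r_1\cdots r_q)=b^{1-2^q}$. The expected acceptance probability is at least $(\delta/2)\,b^{1-2^q}\ge b^{-2^q}$. □

## 5 Limits on efficient learning, with and without errors

Say that $h$ *separates* a pair $(x^+,x^-)$ if $h(x^+)=1$ and $h(x^-)=0$. All our limits on learning come from one reduction. Anticoncentration was used against halfspace hypotheses in [14, 15]. Here we obtain it by duplicating variables.

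**Theorem 8** *There are constants $\gamma>0$ and $k_0$ such that the following holds for every constant $k\ge k_0$. A randomized algorithm maps a 3CNF formula $\varphi$ with $N$ clauses, in time $2^{O(N/\log N)}$, to a list of pairs $(x^+,x^-)$ of points of $\{0,1\}^n$, where $n\ge N$. With probability $1-o(1)$:*

1. *If $\varphi$ is satisfiable, there are monotone monomials $f_1,\dots,f_k$ that reject every $x^-$. Each rejects at most a $2n^{-3\gamma}$ fraction of the $x^+$, and their disjunction accepts every $x^+$.*
2. *If $\varphi$ is unsatisfiable, no halfspace, and no DNF formula with at most $n^{\gamma k}$ terms, separates more than a $2n^{-3\gamma}$ fraction of the pairs.*

**Proof:** Take the verifier of Theorem 6, and put
$$R=\lfloor B^{a/(5\cdot2^q)}\rfloor,\qquad J=B^{2q}R^3.$$
There is a variable $x_{i,j,\tau}$ for each $i\le k$, each $j\le J$ and each trace $\tau$. Add variables that always equal $1$ until there are $n=kJB^{q+1}$. For some $0<\gamma\le1/10$ that does not depend on $k$, we have $R\ge n^{4\gamma}$ for large $N$. Let $k_0=\lceil2/\gamma\rceil$.

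The *block* $(\omega,j)$ consists of the variables $x_{i,j,\tau}$ for all $i$ and all traces $\tau$ with coin sequence $\omega$. It has at most $kB^q$ members. One pair is drawn as follows.

**Step 1.** In each of $k$ independent rounds, mark every pair (cell, value) independently with probability $1/(R|T|)$, where $T$ is the table of the cell. Call $x_{i,j,\tau}$ *exposed* if $\tau$ uses a pair marked in round $i$.

**Step 2.** Form $x^+$ by giving the exposed variables independent uniform bits and all other variables the value $1$.

**Step 3.** Choose a block uniformly. Form $x^-$ from $x^+$ by setting that block to $0$.

Suppose $\varphi$ is satisfiable, and let $\Pi$ be a proof that is always accepted. Let $f_i$ be the conjunction of the $x_{i,j,\tau}$ over all $j$ and all traces $\tau$ of $\Pi$. Every block contains a variable of $f_i$, so $f_i(x^-)=0$. Also $f_i(x^+)=1$ unless round $i$ marks a pair $(v,\Pi(v))$, which has probability at most $q/R$. The rounds are independent, so all the $f_i$ reject $x^+$ with probability at most $(q/R)^k$.

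Now suppose $\varphi$ is unsatisfiable.

**Lemma 9** *If a set $Y$ of variables meets at least a $1/R$ fraction of the blocks, then with probability at least $1-2e^{-R}$, at least $J/(4kR)$ of its variables are exposed.*

**Proof:** For some $i$, the variables of $Y$ with first index $i$ meet at least a $1/(kR)$ fraction of the blocks. So for at least $J/(2kR)$ values of $j$, the set $\mathcal H_j=\{\tau:x_{i,j,\tau}\in Y\}$ represents at least a $1/(2kR)$ fraction of $\Omega$.

Apply Lemma 7 to such an $\mathcal H_j$ with $C=R^2$. Since $(4qkR^3)^{-2^q}>B^{-a}$, its hypothesis on the lists must fail. Thus $\mathcal H_j$ uses more than $R^2|T|$ pairs in some table $T$. Round $i$ marks none of them with probability at most $e^{-R}$. By Markov's inequality, this happens for more than half of these $j$ with probability at most $2e^{-R}$. □(Lemma 9)

Consider a halfspace with weights $w$. Let $\theta$ be the largest positive number such that at least a $1/R$ fraction of the blocks contain a weight of absolute value at least $\theta$. If there is no such number, the halfspace separates the pair with probability below $1/R$.

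Otherwise, except with probability $1/R$, all weights in the block of Step 3 have absolute value at most $\theta$. Separation then requires $w\cdot x^+$ to lie within $kB^q\theta$ of the threshold. By Lemma 9, except with probability $2e^{-R}$, at least $J/(4kR)$ variables of absolute weight at least $\theta$ are exposed. Fix all other bits of $x^+$ and apply Fact LO. The probability of separation is at most
$$\frac1R+2e^{-R}+\frac{2kB^q+1}{\sqrt{J/(4kR)}}=O(1/R).$$

Next consider a DNF formula with at most $n^{\gamma k}$ terms. Call a term *wide* if its unnegated variables meet at least a $1/R$ fraction of the blocks. By Lemma 9, a wide term accepts $x^+$ with probability at most $2e^{-R}+2^{-J/(4kR)}$. So some wide term accepts $x^+$ with probability $o(1/R)$.

If no wide term does so but the formula accepts $x^+$, take the first term that accepts it. Step 3 only changes ones to zeros, so it cannot falsify a negated literal. The block is independent of $x^+$, and it meets the unnegated variables of this term with probability below $1/R$. Again the probability of separation is $O(1/R)$.

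Finally, output $\lceil n^{\gamma k+3}\rceil$ independent pairs. In the satisfiable case, the expected number of $x^+$ rejected by all the $f_i$ is $O(n^{3-3\gamma k})=o(1)$. By Hoeffding's inequality, any one of the frequencies in the theorem exceeds its mean by $n^{-3\gamma}$ with probability at most $\exp(-2n^{\gamma k+2.4})$. Each mean is $O(1/R)\le n^{-3\gamma}$. There are $2^{O(n^2)}$ halfspaces on $\{0,1\}^n$ and $2^{O(n^{\gamma k+1})}$ formulae to consider, so a union bound completes the proof. □

The complement of a halfspace on $\{0,1\}^n$ is again a halfspace. So in case 2 each halfspace takes different values on at most a $4n^{-3\gamma}$ fraction of the pairs. A function of several halfspaces can separate a pair only if one of them takes different values on it. In case 2, therefore,
$$\text{every }h\in\mathrm{NET}_n^{n^\gamma}\text{ separates at most a }4n^{-2\gamma}<n^{-\gamma}\text{ fraction of the pairs.}\tag{4}$$

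**Theorem 10** *Assume rETH. Let $\epsilon=\epsilon(n)$ be computable in polynomial time, with $n^{-O(1)}\le\epsilon\le1/2-n^{-\gamma}$. Then no polynomial-time algorithm with hypotheses in $\mathrm{NET}_n^{n^\gamma}$ learns $M_n$ to accuracy $\epsilon$ while tolerating the malicious error rate $\epsilon/n^\gamma$ for all large $n$.*

**Proof:** Given $\varphi$, build the list of Theorem 8 with $k=k_0$, and run the learning algorithm for its allotted time. Answer a negative request with a uniform $x^-$ from the list. Let $\rho=\min(1,3\epsilon)$. Answer a positive request with a uniform $x^+$ with probability $\rho$, and with the all-ones vector otherwise. Declare $\varphi$ satisfiable if the output is a legal hypothesis that separates at least an $n^{-\gamma}$ fraction of the pairs.

If $\varphi$ is unsatisfiable, (4) shows that the answer is correct with probability $1-o(1)$.

If $\varphi$ is satisfiable, take $f_1$ as the target. The negative examples are all correct. A positive example is wrong with probability
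$$\beta'\le2\rho\,n^{-3\gamma}\le\epsilon/n^\gamma.$$
Let $D^+$ be our positive distribution conditioned on being correct. Our answers are then those of a malicious oracle of rate $\epsilon/n^\gamma$, whose adversary answers honestly on its surplus turns.

With probability at least $3/4$ the hypothesis is $\epsilon$-good. It then accepts at most an $\epsilon$ fraction of the $x^-$, and rejects at most an $(\epsilon+\beta')/\rho$ fraction of the $x^+$. Both $\epsilon$ and $\epsilon/\rho$ are at most $1/2-n^{-\gamma}$. So the hypothesis separates at least a $2n^{-\gamma}-2n^{-3\gamma}\ge n^{-\gamma}$ fraction of the pairs.

We have decided satisfiability in randomized time $2^{O(N/\log N)}$, contrary to rETH. □

Only the positive oracle makes errors in this proof, and the target is monotone. Taking all $k$ monomials as the target removes the errors altogether.

**Theorem 11** *Assume rETH, and let $k\ge k_0$ be a constant. No polynomial-time algorithm learns monotone $k$-term DNF from error-free examples, even to accuracy $\epsilon=1/2-n^{-\gamma}$, using either*

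1. *hypotheses in $\mathrm{NET}_n^{n^\gamma}$, or*
2. *DNF hypotheses with at most $n^{\gamma k}$ terms.*

*The degree of the polynomial time bound may depend arbitrarily on $k$.*

**Proof:** Build the list of Theorem 8. Let $D^+$ and $D^-$ be uniform over its points $x^+$ and $x^-$, and decide as in Theorem 10. If $\varphi$ is satisfiable, these are error-free distributions for $f_1\vee\dots\vee f_k$, and an $\epsilon$-good hypothesis separates at least a $2n^{-\gamma}$ fraction of the pairs. If $\varphi$ is unsatisfiable, Theorem 8 and (4) show that no legal hypothesis separates an $n^{-\gamma}$ fraction. □

A $k$-term DNF formula is a threshold network with $k$ hidden units. Part 1 thus says that training a network of constant size remains hard when the learner may use $n^\gamma$ units in its first layer and any circuit above them. Part 2, together with the algorithm of Blum and Singh [7], shows that $n^{\Theta(k)}$ terms are necessary and sufficient for learning $k$-term DNF efficiently by DNF.

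Figure 1 compares these bounds with earlier ones.

| Target | Hypothesis | Previously excluded | Excluded here |
|---|---|---|---|
| Monomial, malicious errors | Function of $t$ halfspaces | Constant $t$ and constant rate [14, 15] | $t=n^\gamma$ and rate $\epsilon/n^\gamma$ |
| $k$-term DNF, no errors | Function of $t$ halfspaces | Constant $t$ [15] | $t=n^\gamma$ |
| $k$-term DNF, no errors | $t$-term DNF | Constant $t$ [1, 20] | $t=n^{\gamma k}$ |

Figure 1: Limits on polynomial-time learning, with $k$ constant. The earlier results assume only $NP\ne RP$ and hold for $k=2$. Ours assume rETH and require $k\ge k_0$.
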